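# An Elementary Convergence Proof for Spectral Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral Experts (Chaganty & Liang, 2013) estimates a mixture of linear regressions by regressing powers of the response and factorizing the resulting tensors. Its convergence proof rests on two substantial theorems, one on nuclear norm regularization and one on the robust tensor power method. We give a short proof, for the same algorithm and the same assumptions, that uses neither. The main step is a single contraction inequality covering both power iteration and deflation. Our bound holds for every regularization strength. It yields the published sample size up to three correction factors, and we show that the published statement is false if any one of them is left out.

## 1. Introduction

Moment methods are attractive for latent-variable models because they come with global guarantees. These guarantees are hard to check, however, since they usually chain several long perturbation analyses. The convergence theorem for Spectral Experts (Chaganty & Liang, 2013, Theorem 1) is a typical case. Its proof expands the regression noise term by term and applies the low-rank regression theorem of Tomioka et al. (2011). It then perturbs a whitening matrix and its pseudoinverse, and invokes the analysis of the tensor power method by Anandkumar et al. (2014).

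Our goal is a proof that can be read in full without consulting any of these results. We use only the singular value decomposition (SVD), Weyl's and McDiarmid's inequalities, and elementary tail bounds.

Three observations make this possible. First, the regression loss is strongly convex in every direction, so the penalty can be treated as a small perturbation. Second, the whitened factors form a nearly orthogonal square matrix, and rounding it to an orthogonal one controls both whitening and unwhitening. Third, the error that deflation adds to a power step is at most a small multiple of the current distance to the target, plus a negligible term. It therefore changes only the rate of a contraction, and one recursion leads from a random start to the final accuracy.

The result is a complete proof in three short lemmas. It also identifies the factors missing from the published sample size (Section 4.1).

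### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $e_h$ for the standard basis vectors. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only universal constants. In each statement, $C$ is a sufficiently large universal constant.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We view a third-order tensor $X$ as a trilinear form, and $\|X\|$ is its maximum over unit vectors. Thus $\|X\|\le\|X\|_F$, the Frobenius norm. The vector $X(I,u,u)$ has entries $X(e_i,u,u)$, and $X(W,W,W)$ is the form $(u,v,w)\mapsto X(Wu,Wv,Ww)$.

For a symmetric tensor $X$ of order $p$ on $\mathbb R^d$, $\|X\|_*$ and $\|X\|_{\rm op}$ are the nuclear and spectral norms of its $d\times d^{p-1}$ unfolding. By symmetry, the choice of unfolding is irrelevant.

## 2. Model

A covariate $x\in\mathbb R^d$, a component $h\in[k]$ and a noise variable $z$ are drawn independently. Component $h$ has probability $\pi_h>0$, and $z$ has a known distribution with mean zero. We observe $x$ and
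$$y=\langle\beta_h,x\rangle+z .$$
The unknowns are $\pi$ and $B=[\beta_1\mid\cdots\mid\beta_k]$. The data are three independent sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $n$ i.i.d. observations each, and $\hat{\mathbb E}_p$ denotes the average over $\mathcal D_p$.

## 3. Spectral Experts algorithm

The algorithm first estimates the compound parameters $M_p=\sum_h\pi_h\beta_h^{\otimes p}$. These are regression coefficients, because
$$
\begin{aligned}
\mathbb E[y\mid x]&=\langle M_1,x\rangle,\\
\mathbb E[y^2\mid x]&=\langle M_2,x^{\otimes2}\rangle+\mathbb E[z^2],\\
\mathbb E[y^3\mid x]&=\langle M_3,x^{\otimes3}\rangle+3\mathbb E[z^2]\langle M_1,x\rangle+\mathbb E[z^3].
\end{aligned}\tag{1}
$$
It then factorizes the estimates. We write out the power method of Anandkumar et al. (2014), since we will analyze it directly.

**Algorithm 1** (Spectral Experts). The inputs are the data, regularization strengths $\lambda^{(2)},\lambda^{(3)}\ge0$, a number of restarts $m$ and a number of iterations $N$.

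1. **Low-rank regression.** Set $\lambda^{(1)}=0$, $c_1=0$, $c_2=\mathbb E[z^2]$ and $c_3=3\mathbb E[z^2]\langle\hat M_1,x\rangle+\mathbb E[z^3]$. For $p=1,2,3$, let $\hat M_p$ minimize
$$\tfrac12\hat{\mathbb E}_p\big[(\langle M,x^{\otimes p}\rangle+c_p-y^p)^2\big]+\lambda^{(p)}\|M\|_*$$
over symmetric tensors $M$.
2. **Whitening.** From the top $k$ singular vectors $\hat U$ and singular values $\hat D$ of $\hat M_2$, form $\hat W=\hat U\hat D^{-1/2}$ and $\hat T=\hat M_3(\hat W,\hat W,\hat W)$.
3. **Robust tensor power method.** Start with $T'=\hat T$ and repeat the following round $k$ times.
   - Draw $m$ uniformly random unit vectors. To each, apply $N$ times the update $u\mapsto T'(I,u,u)/\|T'(I,u,u)\|$, leaving $u$ unchanged if the denominator vanishes.
   - Keep the endpoint with the largest $T'(u,u,u)$, and update it $N$ more times to obtain $\hat v$.
   - Record $\hat v$ and $\hat a=T'(\hat v,\hat v,\hat v)$, and subtract $\hat a\hat v^{\otimes3}$ from $T'$.
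4. **Unwhitening.** Output $\hat\pi_h=\hat a_h^{-2}$ and $\hat\beta_h=(\hat W^\top)^\dagger(\hat a_h\hat v_h)$.

**Related work.** The algorithm and the division of its analysis into two stages are due to Chaganty & Liang (2013). Later tensor methods for this model with Gaussian covariates also rely on the power method guarantee of Anandkumar et al. (2014); see Yi et al. (2016) and Rui & Dahleh (2024). Cao et al. (2026) remove the rank assumption for Gaussian covariates with a different algorithm. We know of no simplified proof of the theorem considered here.

Our Lemma 2 is a version of Theorem 5.1 of Anandkumar et al. (2014). We keep their outline, and their insight that deflation errors are of lower order near a new eigenvector. They follow the iteration through a slow phase and a fast phase, and obtain a better iteration count than ours. The closest earlier simplification is that of Wang & Anandkumar (2016). They merge the two phases at a linear rate, as we do, but carry both coordinatewise and norm conditions on the noise through deflation. We need only one norm inequality, (9) below. Mu et al. (2015) analyze deflation with exact maximizers, and our selection step uses the estimate from their Lemma 2.3. Auddy & Yuan (2020) give perturbation bounds that do not refer to any algorithm.

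The orthogonal matrix in Lemma 3 is implicit in the whitening analysis of Hsu & Kakade (2013). Arora et al. (2016) also treat whitened factors as nearly orthonormal. Lemma 1 combines the standard subgradient argument for penalized least squares (see Koltchinskii et al., 2011) with the concentration argument used by Chaganty & Liang. Error bounds valid for all regularization strengths also appear in McRae & Zhang (2026).

## 4. Theoretical results

Let $\Sigma_p$ be the self-adjoint operator on symmetric tensors of order $p$ with $\langle X,\Sigma_pX\rangle=\mathbb E\langle X,x^{\otimes p}\rangle^2$. In an orthonormal basis, this is the matrix $\Sigma_p$ of Chaganty & Liang (2013). Write $s_p$ for its smallest eigenvalue and $\sigma$ for the $k$-th largest eigenvalue of $M_2$.

**Theorem 1** (Convergence of Spectral Experts). *Suppose that $\|x\|\le R$, $\|\beta_h\|\le L$ for all $h$, $|z|\le S$, $B$ has rank $k$, and $s_1,s_2,s_3>0$. For $0<\delta\le\frac12$, define*
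$$
\nu=\sqrt{\frac{\log(1/\delta)}n},\qquad \ell=L+\frac SR,\qquad \kappa=\max_{p\in[3]}\frac{R^{2p}}{s_p},\qquad \Lambda=\max\Big\{1,\ \max_{p=2,3}\frac{\sqrt k\,\lambda^{(p)}}{(\ell R^2)^p\,\nu}\Big\},
$$
*and $\tau=C\Lambda\kappa\ell^3\sigma^{-3/2}\nu$. Run Algorithm 1 with $m\ge Ck^5\log(k/\delta)$ and $N\ge\log(kn)$. If $\tau\le10^{-4}/(k\sqrt{\pi_{\max}})$, then with probability at least $1-\delta$, after relabeling,*
$$|\hat\pi_h-\pi_h|\le21\,\pi_h^{3/2}\tau,\qquad\|\hat\beta_h-\beta_h\|\le61\,\|M_2\|^{1/2}\tau\qquad\text{for all }h\in[k].\tag{2}$$
*In particular, for all these errors to be at most $\varepsilon$, it suffices that $n$ exceed a universal constant times*
$$\frac{\Lambda^2\kappa^2\ell^6}{\sigma^3}\Big(k^2\pi_{\max}+\frac{1+\|M_2\|}{\varepsilon^2}\Big)\log\frac1\delta.\tag{3}$$

Here $\kappa$ measures the conditioning of the covariates, and $\Lambda$ is the cost of regularization. When the strengths are proportional to $n^{-1/2}$, $\Lambda$ does not depend on $n$, and the errors decay as $n^{-1/2}$.

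We bound the regression error in Section 4.2, carry it through the factorization in Section 4.3, and combine the two in Section 4.4. We first compare (3) with the published bound. The proof of Theorem 1 does not use this comparison.

### 4.1 Relation to the published bound

Let $s=\min_ps_p$. Under the same assumptions, and for $\varepsilon<\frac12$, Chaganty & Liang (2013) take $\lambda^{(p)}=\Theta\big((LSR^2)^ps_1^{-2}\nu\big)$. They state that accuracy $\varepsilon$ is reached once $n=\Omega(\max\{n_1,n_2\})$, where
$$
n_1=\frac{R^{12}}{s^2}\log\frac1\delta,\qquad
n_2=\frac{k^2\pi_{\max}^2\|M_2\|^{1/2}\|M_3\|_{\rm op}^2L^6S^6R^{12}}{\varepsilon^2\sigma^5s_1^2}\log\frac1\delta.\tag{4}
$$
They leave $m$ and $N$ unspecified.

If their hidden constants may depend on the model, this statement follows directly from Theorem 1. With universal constants it needs repair. Since $n_2$ vanishes with $S$, we read the upper bounds $L,R,S$ as being at least $1$. Three factors must then be restored:
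$$\rho=\Big(\frac{s_1}{s}\Big)^2\,\big(1+s_1^{-4}\big)\,\big(1+\|M_2\|^{-3/2}\big).$$

**Corollary 1** (Published form). *Under the model assumptions of Theorem 1, let $L,R,S\ge1$ and $\varepsilon<\frac12$, and use the published regularization strengths. If $n\ge C\rho n_2$ and $m,N$ are large enough, then with probability at least $1-\delta$, after relabeling,*
$$\|\hat\pi-\pi\|_\infty\le\varepsilon,\qquad\max_h\|\hat\beta_h-\beta_h\|\le\varepsilon .$$
*For $\varepsilon\le k^{-1/2}$, the values of $m$ and $N$ in Theorem 1 suffice. For larger $\varepsilon$, it suffices in addition either to take $m\ge e^{Ck}\log(1/\delta)$ or to multiply $n$ by $k\varepsilon^2$.*

The last option loses nothing against the original argument. That argument incurs an extra factor $k$ for every $\varepsilon$: its bound on $\hat M_p-M_p$ contains a factor $\sqrt k/s_p$ that was not carried into $n_2$.

Appendix C proves the corollary. It also shows that none of the three factors of $\rho$ can be deleted, even when $n\ge Cn_1$ is imposed. Without the first or the third, no estimator attains the bound.

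### 4.2 Analysis of low-rank regression

Let $\Delta_p=\hat M_p-M_p$. The next lemma comes from comparing the objective at $\hat M_p$ with its value at $M_p$. It needs no lower bound on $\lambda^{(p)}$ and no formula for the regression noise.

**Lemma 1** (Regression). *If $\kappa\nu\le\frac1{10}$, then with probability at least $1-7\delta/8$,*
$$\|\Delta_p\|_F=O(\Lambda\kappa\ell^p\nu)\qquad\text{for }p=1,2,3.$$

The proof is in Appendix A.

### 4.3 Analysis of the tensor factorization

We treat the power method first, for an arbitrary tensor with orthonormal factors.

**Lemma 2** (Power method). *Let $T=\sum_ha_hv_h^{\otimes3}$, where $a_h>0$ and $v_1,\dots,v_k$ is an orthonormal basis of $\mathbb R^k$. Let $\hat T$ be symmetric with $\|\hat T-T\|\le\tau$, where $0<\tau\le10^{-4}a_{\min}/k$. Suppose that $m\ge Ck^5\log(k/\delta)$ and $N\ge\log(ka_{\max}^2/\tau^2)$. Then with probability at least $1-\delta/8$, the output of step 3 satisfies, after relabeling,*
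$$|\hat a_h-a_h|\le10\tau,\qquad a_h\|\hat v_h-v_h\|\le10\tau,\qquad\text{and hence}\qquad\|\hat a_h\hat v_h-a_hv_h\|\le20\tau.\tag{5}$$

The next lemma supplies such a tensor and maps its factors back to the parameters.

**Lemma 3** (Whitening and unwhitening). *Let $a_h=\pi_h^{-1/2}$, and suppose that $\alpha=2\|\Delta_2\|/\sigma<1$. There is an orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^k$ such that*
$$\Big\|\hat T-\sum_ha_hv_h^{\otimes3}\Big\|\le7\alpha a_{\max}+(2/\sigma)^{3/2}\|\Delta_3\|$$
*and, for all $u\in\mathbb R^k$ and $h\in[k]$,*
$$\|(\hat W^\top)^\dagger u-\beta_h\|\le\|M_2\|^{1/2}\big(3\|u-a_hv_h\|+2\alpha a_h\big).$$

Both proofs are in Appendix B.

### 4.4 Synthesis

*Proof of Theorem 1.* Let $a_h=\pi_h^{-1/2}$ and $A=B\operatorname{diag}(\pi)^{1/2}$, so that $M_2=AA^\top$. Then $\sigma\le\|Ae_h\|^2\le\pi_h\ell^2$ for each $h$, and therefore
$$1\le a_{\max}\le\ell/\sqrt\sigma .$$
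Also $\kappa\ge1$, since $s_p\le\operatorname{tr}\Sigma_p\le R^{2p}$. The definition of $\tau$ now gives $\kappa\nu\le\tau\le10^{-4}$ and $\tau\ge a_{\max}/\sqrt n$.

Thus Lemma 1 applies. On its event, both $\alpha a_{\max}$ and $\sigma^{-3/2}\|\Delta_3\|$ are $O(\Lambda\kappa\ell^3\sigma^{-3/2}\nu)$. For large enough $C$ we obtain
$$7\alpha a_{\max}+(2/\sigma)^{3/2}\|\Delta_3\|\le\tau .$$
In particular $\alpha<1$, so Lemma 3 places $\hat T$ within $\tau$ of $\sum_ha_hv_h^{\otimes3}$. We have $\tau\le10^{-4}a_{\min}/k$ and $N\ge\log(kn)\ge\log(ka_{\max}^2/\tau^2)$. Hence Lemma 2 gives (5), with total failure probability at most $\delta$.

Taking $u=\hat a_h\hat v_h$ in Lemma 3 yields $\|\hat\beta_h-\beta_h\|\le61\|M_2\|^{1/2}\tau$. Since $\hat a_h\ge0.999a_h$, the mean value theorem yields
$$|\hat a_h^{-2}-a_h^{-2}|\le2(0.999a_h)^{-3}\cdot10\tau\le21\pi_h^{3/2}\tau .$$
This proves (2), and solving for $n$ gives (3). ∎

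## 5. Conclusion

We have proved the convergence of Spectral Experts from one comparison of objective values, one rounding to an orthogonal matrix, and one contraction. The argument covers the random restarts and the deflation that the algorithm actually performs, and it corrects the published sample size. Lemmas 2 and 3 make no use of regression, so they apply to any model whose moments have the form of $M_2$ and $M_3$.

## A. Proofs: Regression

*Proof of Lemma 1.*

**Step 1: Concentration.** McDiarmid's (1989) inequality states that if changing one of $n$ independent inputs changes $f$ by at most $c$, then $\Pr[f\ge\mathbb Ef+t]\le e^{-2t^2/(nc^2)}$. Apply it to $f=\|\frac1n\sum_iX_i-\mathbb EX_1\|$, where the $X_i$ are i.i.d. vectors of norm at most $b$. Here $c=2b/n$ and $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le b/\sqrt n$. So with probability at least $1-\delta/8$,
$$f\le\frac{b}{\sqrt n}\Big(1+\sqrt{2\log(8/\delta)}\Big)\le5b\nu.\tag{6}$$

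We use (6) seven times. The first four show that the empirical versions of $\Sigma_p$ on $\mathcal D_p$, and of $\Sigma_1$ on $\mathcal D_3$, have Frobenius error at most $5R^{2p}\nu\le s_p/2$. In these four cases, every symmetric $X$ satisfies
$$\tfrac12\,\mathbb E\langle X,x^{\otimes p}\rangle^2\le\hat{\mathbb E}\langle X,x^{\otimes p}\rangle^2\le\tfrac32\,\mathbb E\langle X,x^{\otimes p}\rangle^2.\tag{7}$$
For the other three, let $\eta_p=y^p-\mathbb E[y^p\mid x]$. Since $|y|\le\ell R$, the tensor $\eta_px^{\otimes p}$ has Frobenius norm at most $2(\ell R^2)^p$. Its mean is zero, so
$$\|\hat{\mathbb E}_p[\eta_px^{\otimes p}]\|_F\le10(\ell R^2)^p\nu .$$

**Step 2: Comparing objective values.** The unfolding of $M_p$ has rank at most $k$. Let $UDV^\top$ be its compact SVD. Then $\|M_p\|_*=\langle UV^\top,M_p\rangle$ and $\|\hat M_p\|_*\ge\langle UV^\top,\hat M_p\rangle$, so
$$\|M_p\|_*-\|\hat M_p\|_*\le\sqrt k\,\|\Delta_p\|_F .$$
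By (1), $y^p-c_p=\langle M_p,x^{\otimes p}\rangle+\eta_p+b_p$, where $b_1=b_2=0$ and $b_3=-3\mathbb E[z^2]\langle\Delta_1,x\rangle$. Put $r_p=(\hat{\mathbb E}_p\langle\Delta_p,x^{\otimes p}\rangle^2)^{1/2}$. The objective at $\hat M_p$ is at most its value at $M_p$, which gives
$$
\begin{aligned}
\tfrac12r_p^2&\le\hat{\mathbb E}_p\big[(\eta_p+b_p)\langle\Delta_p,x^{\otimes p}\rangle\big]+\lambda^{(p)}\sqrt k\,\|\Delta_p\|_F\\
&\le11\Lambda(\ell R^2)^p\nu\,\|\Delta_p\|_F+r_p\,(\hat{\mathbb E}_pb_p^2)^{1/2}.
\end{aligned}
$$
By (7), $\|\Delta_p\|_F\le\sqrt{2\kappa}\,R^{-p}r_p$. Therefore
$$r_p\le32\Lambda\sqrt\kappa\,(\ell R)^p\nu+2(\hat{\mathbb E}_pb_p^2)^{1/2}.\tag{8}$$
The last term vanishes for $p=1,2$. For $p=3$, apply (7) to $\Delta_1$ on both $\mathcal D_3$ and $\mathcal D_1$ to get $(\hat{\mathbb E}_3b_3^2)^{1/2}\le3\sqrt3\,S^2r_1$. Since $S\le\ell R$, (8) gives $r_p=O(\Lambda\sqrt\kappa(\ell R)^p\nu)$ for all three $p$. Multiplying by $\sqrt{2\kappa}\,R^{-p}$ finishes the proof. ∎

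## B. Proofs: Tensor Decomposition

*Proof of Lemma 2.* The method is equivariant under orthogonal maps, so we may take $v_h=e_h$. We argue by induction on the rounds. Suppose that the pairs found so far are indexed by $J\subsetneq[k]$ and satisfy (5). Let $H=[k]\setminus J$ and $a_*=\max_{h\in H}a_h$. We show that, except with conditional probability $\delta/(8k)$, the next pair satisfies (5) for some index in $H$.

**Step 1: Deflation.** Define $\xi$ by
$$T'(I,u,u)=\sum_{h\in H}a_hu_h^2e_h+\xi(u),$$
and let $u_J$ be the restriction of $u$ to $J$. We claim that
$$\|\xi(u)\|\le2\tau\|u\|^2+50\tau\|u\|\,\|u_J\|.\tag{9}$$
By homogeneity, assume $\|u\|=1$. With $q_h=\langle\hat v_h,u\rangle$ for $h\in J$,
$$\xi(u)=(\hat T-T)(I,u,u)+\sum_{h\in J}a_h(u_h-q_h)(u_h+q_h)e_h+\sum_{h\in J}q_h^2(a_he_h-\hat a_h\hat v_h).$$
By (5), $a_h|u_h-q_h|\le10\tau$. Hence $\|q\|\le\|u_J\|+10\tau\sqrt k/a_{\min}\le\|u_J\|+10^{-3}$. The terms of the first sum are orthogonal, so
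$$\|\xi(u)\|\le\tau+10\tau(\|u_J\|+\|q\|)+20\tau\|q\|^2\le2\tau+50\tau\|u_J\|,$$
where we used $\|q\|^2\le\frac32\|q\|$. This proves (9).

**Step 2: Contraction.** Fix $j\in H$ with $a_j\ge0.9a_*$, and consider the cone
$$K_j=\{u\ne0:\ |u_h|\le|u_j|/2\ \text{ for all }h\ne j\}.$$
The update is unchanged when $u$ is multiplied by a nonzero scalar. We may thus write a point of $K_j$ as $u=e_j+w$, with $w_j=0$ and $\|w\|_\infty\le\frac12$. Then $\|u_J\|\le\|w\|$ and $\|u\|^2=1+\|w\|^2\le k$, so (9) gives
$$\|\xi(u)\|\le52\tau\|u\|^2\le0.01a_j,\qquad\|\xi(u)\|\le2\tau+52\tau\|u\|\|w\|\le2\tau+0.01a_j\|w\|.$$
Write $T'(I,u,u)=a_j(e_j+g)$. For $h\in H\setminus\{j\}$ we have $(a_h/a_j)w_h^2\le\frac59|w_h|$, and therefore
$$|g_j|\le0.01,\qquad\|g\|_\infty\le0.29,\qquad\|g\|\le0.57\|w\|+2\tau/a_j .$$
The next iterate is a positive multiple of $e_j+w'$, where $w'=(g-g_je_j)/(1+g_j)$. It lies in $K_j$, and
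$$\|w'\|\le0.6\|w\|+2.1\tau/a_j.\tag{10}$$

After $N$ updates, $\|w\|\le0.6^N\sqrt k/2+5.25\tau/a_j\le6\tau/a_j$. The unit iterate $v=u/\|u\|$ satisfies $\|v-e_j\|\le\|w\|$ and $T'(v,v,v)=a_j(1+\langle g,u\rangle)/\|u\|^3$. Thus every start in $K_j$ leads to
$$a_j\|v-e_j\|\le6\tau,\qquad|T'(v,v,v)-a_j|\le a_j\big(\tfrac32\|w\|^2+\|g\|\big)\le6\tau.\tag{11}$$

**Step 3: Selection.** Choose $i\in H$ with $a_i=a_*$. A random start is the direction of a standard Gaussian vector $\gamma$. Let $r=\sqrt{2\log(2k)}$. Since $\Pr[|\gamma_h|>r]\le e^{-r^2/2}$, with probability at least $\frac12$ we have $|\gamma_h|\le r$ for all $h\ne i$. Independently,
$$\Pr[\gamma_i\ge2r]\ge(2\pi)^{-1/2}e^{-(2r+1)^2/2}=\Omega(e^{-5r^2/2})=\Omega(k^{-5}).$$
So one of the $m$ starts lies in $K_i$, except with probability $\delta/(8k)$.

In that case, (11) shows that the retained endpoint $u$ has $T'(u,u,u)\ge a_*-6\tau$. By (9) and $\|u\|=1$,
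$$\max_{h\in H}a_h|u_h|\ \ge\ \sum_{h\in H}a_hu_h^3\ \ge\ a_*-58\tau\ \ge\ 0.9a_* .$$
Hence some $j\in H$ has both $a_j\ge0.9a_*$ and $|u_j|\ge0.9$. The other coordinates of $u$ have Euclidean norm at most $\sqrt{0.19}<|u_j|/2$, so $u\in K_j$. By (11), the final $N$ updates produce a pair satisfying (5) for $j$. A union bound over the $k$ rounds completes the proof. ∎

*Proof of Lemma 3.* Weyl's inequality states that the ordered eigenvalues of $\hat M_2$ differ from those of $M_2$ by at most $\|\Delta_2\|<\sigma/2$. So $k$ of them exceed $\sigma/2$, and the rest are smaller than $\sigma/2$ in absolute value. Consequently
$$\hat W^\top\hat M_2\hat W=I,\qquad\|\hat W\|^2\le2/\sigma,\qquad(\hat W^\top)^\dagger=\hat M_2\hat W .$$

Let $A=B\operatorname{diag}(\pi)^{1/2}$, and let $V=\hat W^\top A$, a $k\times k$ matrix. Since $VV^\top=I-\hat W^\top\Delta_2\hat W$, every singular value of $V$ is within $\alpha$ of $1$. Replacing them all by $1$ gives an orthogonal matrix $Q$ with $\|V-Q\|\le\alpha$. Set $v_h=Qe_h$.

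The tensor $D=\sum_ha_he_h^{\otimes3}$ has $\|D\|\le a_{\max}$ by Cauchy–Schwarz, and
$$\hat T=D(V^\top,V^\top,V^\top)+\Delta_3(\hat W,\hat W,\hat W),\qquad\sum_ha_hv_h^{\otimes3}=D(Q^\top,Q^\top,Q^\top).$$
The first claim follows by trilinearity, because $(1+\alpha)^3-1\le7\alpha$.

For the second claim, let $G=(\hat W^\top)^\dagger=AV^\top+\Delta_2\hat W$. As $\sqrt\sigma\le\|A\|=\|M_2\|^{1/2}$, we have $\|G-AQ^\top\|\le2\alpha\|A\|$, and so $\|G\|\le3\|A\|$. Since $\beta_h=AQ^\top(a_hv_h)$,
$$Gu-\beta_h=G(u-a_hv_h)+(G-AQ^\top)a_hv_h .$$
Taking norms gives the claim. ∎

## C. Proofs: The Published Bound

*Proof of Corollary 1.* With $A$ and $a_h$ as in Lemma 3, the unfolding of $M_3$ is $A\operatorname{diag}(a)P^\top$, where $P$ has columns $(A\otimes A)(e_h\otimes e_h)$. All $k$ singular values of $P$ are at least $\sigma$. Hence $\|M_3\|_{\rm op}^2\ge\|M_2\|\sigma^2/\pi_{\max}$, and
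$$\rho n_2=\Omega\Big(\Gamma\,k^2\pi_{\max}\frac{1+\|M_2\|}{\varepsilon^2}\Big),\qquad\text{where }\ \Gamma=\frac{L^6S^6R^{12}}{s^2\sigma^3}(1+s_1^{-4})\log\frac1\delta .$$
For $L,R,S\ge1$ we have $\kappa\le R^6/s$ and $\ell\le2LS$. The published strengths then give $\Lambda\ell^3=O\big(L^3S^3(1+\sqrt k/s_1^2)\big)$. So the quantity (3) is
$$O\Big(\Gamma\,k\Big(k^2\pi_{\max}+\frac{1+\|M_2\|}{\varepsilon^2}\Big)\Big).$$
Because $k\pi_{\max}\ge1$, this is $O((1+k\varepsilon^2)\rho n_2)$. This settles the cases with polynomially many restarts.

If $m\ge e^{Ck}\log(1/\delta)$, replace $K_j$ in the proof of Lemma 2 by the smaller cone $\|w\|\le\frac12$. A random start lies in this cone with probability $e^{-O(k)}$, inequality (10) keeps the iterates in it, and Step 3 already places the retained endpoint there. Step 2 now has $\|u\|^2\le\frac54$, so the whole proof needs only $\tau\le10^{-4}a_{\min}/\sqrt k$. The term $k^2\pi_{\max}$ in (3) becomes $k\pi_{\max}$, and $O(\rho n_2)$ samples suffice. ∎

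**Necessity of the three factors.** In each example below, $\delta=\frac14$, $R=S=1$, $L=2$ and $t\to0$. The two factors of $\rho$ not under discussion stay bounded.

The first two examples use noise with density $\phi^2$, where $\phi(y)\propto(1-y^2)_+^2$. Both $\phi$ and $\phi'$ are Lipschitz, and $\phi'^2=O(\phi)$. We need two facts about the squared Hellinger distance $\int(\sqrt{f_1}-\sqrt{f_2})^2$.

- Moving each component mean by $O(t)$ changes the law of the response by $O(t^2)$ in this distance. This follows from convexity and the Lipschitz bound on $\phi$.
- Adding an independent centered variable $Z=O(t)$ to the noise changes its law by $O(t^4)$. Indeed, $\phi(y-Z)=\phi-Z\phi'+O(t^2)$, so Minkowski's inequality gives
$$\big(\mathbb E\,\phi(y-Z)^2\big)^{1/2}=\big(\phi^2+\phi'^2\,\mathbb EZ^2\big)^{1/2}+O(t^2)=\phi+O(t^2),$$
and both densities have bounded support.

This distance is subadditive over independent observations. If it is $o(1/n)$ for one observation, the total variation distance between the laws of the data tends to zero. No estimator can then succeed with probability $\frac34$ on two models whose parameters are more than $2\varepsilon$ apart under every relabeling.

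*The factor $(s_1/s)^2$.* Let $x$ be uniform on the unit circle with probability $t$, and uniform on $\{e_1,e_2\}$ otherwise. Then $s_1=\frac12$. Also $s=\Omega(t)$, since no nonzero homogeneous polynomial vanishes on the circle. Compare the equally weighted mixtures with coefficients
$$\{(1,1),\,(1,-1)\}\qquad\text{and}\qquad\{(1+t,1),\,(1-t,-1)\}.$$
For $\varepsilon=t/3$, both $n_1$ and $n_2$ are $O(t^{-2})$. The conditional squared distances are $O(t^4)$ at $e_1$, zero at $e_2$, and $O(t^2)$ on the circle. Their average is $O(t^3)$, so $O(t^{-2})$ samples do not suffice.

*The factor $1+\|M_2\|^{-3/2}$.* Let $x$ be uniform on the unit circle and $\varepsilon=\frac1{10}$. Compare weights $(\frac12,\frac12)$ on $t(1,1),\,t(1,-1)$ with weights $(\frac15,\frac45)$ on $t(1,2),\,t(1,-\frac12)$. Both models have $M_2=t^2I$, so $n_1=O(1)$ and $n_2=O(t^{-3})$. They also share $M_1$, so their squared distance is $O(t^4)$. Thus $O(t^{-3})$ samples do not suffice.

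*The factor $1+s_1^{-4}$.* Let $d=k=1$, $\beta_1=1$, $z=0$ and $\varepsilon=\frac14$, and let $x$ be Bernoulli with mean $t$. Every $s_p$ equals $t$, so $n_1$ and $n_2$ are $\Theta(t^{-2})$. At this sample size the published $\lambda^{(2)}$ is $\Theta(1/t)>1$. The estimate $\hat M_2$ minimizes $\frac12\hat{\mathbb E}_2[x]\,(M-1)^2+\lambda^{(2)}|M|$. It is therefore zero, and the algorithm cannot whiten.
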